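\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\journal{~}
\begin{document}
\begin{frontmatter}
\title{A short proof of consistency for regularized debiased spectral clustering in multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The RDSoS algorithm of Qing (arXiv:2409.07956) finds communities in a multi-layer network from a regularized Laplacian of the debiased sum of squared adjacency matrices. We give a short proof of its error bound under the multi-layer stochastic block model, for any number of layers, any community sizes, and every density allowed in the original theorem. A count of walks controls the quadratic noise, and completing a square absorbs the linear noise. No matrix Bernstein inequality, decoupling, leave-one-out analysis, or Davis--Kahan theorem is needed. The printed theorem requires one correction, since we show that it is false for very small regularizers. We prove it for every regularizer, under the original assumptions, with the minimum population degree replaced by the smaller of the minimum population and observed degrees. The printed bound follows unchanged for the default regularizer, and for every regularizer outside a range of low degrees that contains our counterexample.
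\end{abstract}
\end{frontmatter}

\section{Introduction}
A multi-layer network records several kinds of relations on one set of nodes. When the layers share their communities, pooling them can reveal groups that no single layer shows. The standard model for this situation is the multi-layer version (MLSBM) of the stochastic block model \citep{holland,han,paul}. Lei and Lin \citep{leilin} pool the layers by adding the squared adjacency matrices and deleting the diagonal. Qing \citep{qing} combines this matrix with the regularized Laplacian used for single networks \citep{qinrohe,josephyu}. The resulting algorithm is called RDSoS, and the main result of \citep{qing}, Theorem 1 there, bounds its clustering error.

The existing analyses need several layers of machinery (Table \ref{tab}). The argument in \citep{qing} describes the population eigenvectors, imports a matrix concentration bound from \citep{qingDC}, bounds all degrees, compares two Laplacians, and then invokes perturbation and K-means lemmas from \citep{leirinaldo,josephyu}. Its two concentration steps are not valid as stated (Remark \ref{rem:gap}). The closest rigorous results we know, \citep{leilin} and \citep{xie}, treat the unnormalized matrix with a fixed number of balanced communities. Diagonal-deleted Gram matrices with independent entries are studied in \citep{ndaoud,braun,valimaa,qingBip}.

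\begin{table}[h!]
\footnotesize\centering
\caption{Analyses of the debiased sum of squares $S$ and its regularized Laplacian $L_\tau$, for $n$ nodes, $T$ layers, $K$ communities, and sparsity $\rho$.}\label{tab}
\begin{tabular}{llp{5.2cm}p{5.6cm}}
\hline
Reference&Matrix&Setting&Main tools\\
\hline
\citep{leilin}&$S$&$K$ fixed, balanced, $n\rho=O(1)$&Matrix Bernstein, decoupling of matrix $U$-statistics\\
\citep{xie}&$S$, variants&$K$ fixed, balanced, full-rank layers, $n\rho\sqrt T\gg\log n$ (exact recovery)&Leave-one-out and leave-two-out analyses\\
\citep{qing}&$L_\tau$&Assumptions \ref{A1} and \ref{A2}&Matrix Bernstein, Laplacian concentration, Davis--Kahan\\
This work&$L_\tau$&Assumptions \ref{A1} and \ref{A2}&Walk count, fourth moments, Talagrand's inequality\\
\hline
\end{tabular}
\end{table}

Can the bound be obtained by one direct argument that covers sparse and dense networks alike? We show that it can. Our contributions are the following.
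\begin{enumerate}
\item We prove the error bound, with a corrected minimum degree, from three short lemmas (Theorem \ref{main}). Apart from elementary probability and linear algebra, the only outside result used is Talagrand's inequality for convex sets.
\item We deduce the bound exactly as printed in \citep{qing} for the default regularizer. We also deduce it for all regularizers when the layers are sparse, the layers are many, or the degrees are large (Corollary \ref{cor:tau}).
\item We show that the printed statement is false without some such qualification (Proposition \ref{counter}).
\end{enumerate}

Several of the ideas are borrowed. The split into linear and quadratic noise is from \citep{leilin}. Sorting the steps of a walk into new and old goes back to F\"uredi and Koml\'os \citep{fk}; see \citep{chz} for a moment method for Gram matrices. Projecting the noise onto the row space of the signal is familiar from singular subspace perturbation \citep{caizhang}. Higher moments of rows are used to count clustering errors in \citep{afw}, and degrees are controlled in mean square in \citep{llv}. Our K-means lemma is a variant of those in \citep{leirinaldo,josephyu}.

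\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. For a matrix $M$, the symbols $M'$, $M(i,:)$, $\|M\|$, $\|M\|_F$, and $\sigma_j(M)$ denote the transpose, the $i$-th row, the spectral norm, the Frobenius norm, and the $j$-th largest singular value. The diagonal and off-diagonal parts are $\diag M$ and $\off M$. The Ky Fan norm is $\|M\|_{(K)}=\sum_{j\le K}\sigma_j(M)$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

\section{Multi-layer stochastic block model}
We use the model, error measure, and algorithm of \citep{qing}.
\begin{defin}
(\textbf{MLSBM}) Split $n\ge2$ nodes into nonempty communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. Let $\ell(i)$ be the label of node $i$ and $Z\in\{0,1\}^{n\times K}$ the membership matrix. Given $\rho\in(0,1]$ and symmetric $\tilde B_1,\dots,\tilde B_T\in[0,1]^{K\times K}$, put $\Omega_l=\rho Z\tilde B_lZ'$. The adjacency matrices $A_l$ are symmetric, with independent entries $A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j))$ for $i\le j$ and $l\in[T]$.
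\end{defin}
The clustering error \citep{josephyu} of an estimated partition $\mathcal E_1,\dots,\mathcal E_K$ is
\[
\hat f=\min_{p}\max_{k\in[K]}\frac{|\mathcal C_k\,\triangle\,\mathcal E_{p(k)}|}{n_k},
\]
where $p$ runs over the permutations of $[K]$ and $\triangle$ is the symmetric difference.

\subsection{The RDSoS algorithm}
Given a regularizer $\tau\ge0$, the algorithm has three steps.
\begin{enumerate}
\item Form $S=\off\sum_lA_l^2$, the diagonal matrix $D$ of its row sums, and $L_\tau=D_\tau^{-1/2}SD_\tau^{-1/2}$ with $D_\tau=D+\tau I$.
\item Let $\hat U\in\mathbb R^{n\times K}$ consist of orthonormal eigenvectors for the $K$ eigenvalues of $L_\tau$ of largest magnitude.
\item Minimize $\|\hat Z\hat G-\hat U\|_F$ over membership matrices $\hat Z$ and $\hat G\in\mathbb R^{K\times K}$ (K-means), and return the partition given by $\hat Z$.
\end{enumerate}
The default regularizer is $\tau=\tr D/(10n)$. If $D_\tau$ is singular, any partition may be returned.

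The population counterpart of $S$ is $\mathcal S=\sum_l\Omega_l^2$. Let $\delta_i$ be its $i$-th row sum and $\mathcal D_\tau$ the diagonal matrix with entries $\tau+\delta_i$. The extreme values of $\delta_i$ and $n_k$ are $\delta_{\min},\delta_{\max}$ and $n_{\min},n_{\max}$.

\subsection{Consistency of RDSoS in MLSBM}
The two assumptions are those of \citep{qing}. Taking $c_1\le1$ loses no generality.
\begin{assum}\label{A1}
$\rho^2n^2T\ge\log(n+T)$.
\end{assum}
\begin{assum}\label{A2}
$\sum_l\tilde B_l^2\succeq c_1TI$ for a constant $c_1\in(0,1]$.
\end{assum}
Put
\[
\beta=\rho^2n^2T\log(n+T)+\rho^4n^2T^2,\qquad
\varrho(\tau,\delta)=\frac{K^2n_{\max}(\tau+\delta_{\max})^2}{\rho^4n_{\min}^5T^2}\cdot\frac{\beta}{(\tau+\delta)^2}.
\]
In this notation, Theorem 1 of \citep{qing} asserts that, with probability $1-o(1/(n+T))$,
\begin{equation}\label{printed}
\hat f=O\Big(\varrho(\tau,\delta_{\min})\Big(1+\frac{\beta}{(\tau+\delta_{\min})^2}\Big)\Big).
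\end{equation}
Our version drops the last factor and takes the observed degrees into account.

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $\delta_*=\min\{\delta_{\min},\min_iD(i,i)\}$. With probability at least $1-3(n+T)^{-2}$, simultaneously for all $\tau\ge0$ with $\tau+\delta_*>0$,
\[
\hat f\lesssim c_1^{-2}\varrho(\tau,\delta_*).
\]
\end{thm}

\textbf{(Choice of $\tau$)} The difference between $\delta_*$ and $\delta_{\min}$ matters only if $\tau$ and some observed degree are both much smaller than $\delta_{\min}$.

\begin{cor}\label{cor:tau}
Let Assumptions \ref{A1} and \ref{A2} hold and fix $c>0$. In each case below, $\hat f=O(\varrho(\tau,\delta_{\min}))$, and hence \eqref{printed}, holds with probability at least $1-4(n+T)^{-2}$. The constant depends only on $c$ and $c_1$.
\begin{enumerate}
\item[(a)] $\tau$ is the default regularizer, or $\tau\ge c\,\delta_{\min}$.
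\item[(b)] $\tau\ge0$ is arbitrary, and $\delta_{\min}\ge48(1+2n\rho)\log(n+T)$.
\item[(c)] $\tau\ge0$ is arbitrary, and either $n\rho\le1/c$ or $T\ge c\log(n+T)$.
\end{enumerate}
If $K$ and $n_{\max}/n_{\min}$ are also bounded, then $\hat f=O\big(\frac{\log(n+T)}{\rho^2n^2T}+\frac1{n^2}\big)$, which is Corollary 1 of \citep{qing}.
\end{cor}

With boundedly many balanced communities, the only range left out is the one in which $n\rho\to\infty$, $n\rho T=O(\log(n+T))$, and $\tau=o(\delta_{\min})$ all hold. There \eqref{printed} can fail. The cause is the known sensitivity of weakly regularized Laplacians to small subgraphs \citep{llv,zhangrohe}.

\begin{prop}\label{counter}
Let $T=1$, $K=2$, $n_1=n_2=n/2$, $\rho=0.6\log n/n$, and $\tilde B_1=\left(\begin{smallmatrix}1&0.9\\0.9&1\end{smallmatrix}\right)$. For large even $n$, both assumptions hold and the right side of \eqref{printed} is $O(1/\log n)$ uniformly in $\tau$. However, there is $\tau_n>0$ such that $\mathbb P(\hat f\ge1/2)\ge n^{-0.8}$ for every $\tau\in(0,\tau_n]$.
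\end{prop}

\subsection{Technical components}
Write $m=n_{\min}$, $d=n\rho$, and $g=\log(n+T)>1$. The signal and noise levels are
\[
s=c_1\rho^2m^2T,\qquad \eta=d\sqrt{Tg}+\rho^2nT.
\]
Thus $\eta^2\le2\beta$, and $\eta\ge\max\{d\sqrt T,g\}$ by Assumption \ref{A1}. Since $Z'Z\succeq mI$, Assumption \ref{A2} gives $\mathcal S\succeq(s/m)ZZ'$. Also, $\mathcal S$ has nonnegative entries and is constant on blocks. So $\mathcal S$ has rank $K$, and
\begin{equation}\label{signal}
\sigma_K(\mathcal S)\ge s,\qquad \delta_i\ge n_{\ell(i)}\mathcal S(i,i)\ge s\,n_{\ell(i)}/m\ge s.
\end{equation}
Place the layers side by side, as $\Omega=[\Omega_1,\dots,\Omega_T]$ and $X=[A_1,\dots,A_T]-\Omega$. With $\Lambda(Y)=Y\Omega'+\Omega Y'$ and $Q=\off(XX')$, we have $\mathcal S=\Omega\Omega'$ and
\begin{equation}\label{expand}
S=\off\mathcal S+\off\Lambda(X)+Q.
\end{equation}
The first lemma bounds the quadratic noise.

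\begin{lem}\label{walks}
Under Assumption \ref{A1}, $\|Q\|\lesssim d\sqrt{Tg}$ with probability at least $1-(n+T)^{-2}$.
\end{lem}

The linear noise $\Lambda(X)$ can be much larger than $\eta$, so we keep it and measure its effect on each node. Let the columns of $V\in\mathbb R^{nT\times K}$ be an orthonormal basis of the row space of $\Omega$. Put $\xi(Y)=\Lambda(Y)\one$ and define the seminorms
\[
w_i(Y)=\|(YV)(i,:)\|+\sqrt{\frac{K}{n\delta_i}}\;|\xi_i(Y)|,\qquad i\in[n].
\]
The first term measures how far node $i$ moves in the embedding, and the second measures the change in its degree.

\begin{lem}\label{linear}
Let Assumptions \ref{A1} and \ref{A2} hold and let $s\ge\eta$. With probability at least $1-3(n+T)^{-2}$, there are matrices $Y$ and $R$ such that
\[
S=\mathcal S+\Lambda(Y)+R,\qquad \|R\|\lesssim\eta,\qquad \sum_iw_i(Y)^2\le\Big(n\sum_iw_i(Y)^4\Big)^{1/2}\lesssim K\eta.
\]
\end{lem}

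The last lemma says that errors which are small in every row do not enter the K-means error bound. Let $U=Z(Z'Z)^{-1/2}$.

\begin{lem}\label{kmeans}
Suppose that $\hat U\Gamma=U+\Phi+\Psi$ for some $K\times K$ matrix $\Gamma$, where every row of $\Phi$ has length at most $1/(50\sqrt n)$. Then $\hat f\lesssim(n_{\max}/m)\|\Psi\|_F^2$.
\end{lem}

\begin{rem}\label{rem:gap}
The proof in \citep{qing} uses the estimate $\|S-\mathcal S\|=O(\eta)$, which fails for dense networks. For $K=T=1$ and edge probability $\rho=1/2$, we have $\|\Lambda(X)\|\ge\frac12\sqrt n\,\|X\one\|$, which is of order $n^{3/2}$. The rest of $S-\mathcal S$ is $O(\eta)=O(n\sqrt{\log n})$ by Lemma \ref{walks}. In addition, the degree bound in Lemma 4 of \citep{qing} applies Bernstein's inequality to products $A_l(i,k)A_l(j,k)$ that are not independent. We use neither estimate.
\end{rem}

\section{Conclusion}
\subsection{Key findings}
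The error level in \citep{qing} is the right one, provided that $S$ is compared with a random matrix of rank $K$ instead of with $\mathcal S$. Normalizing both matrices by the observed degrees then removes the need for a population Laplacian. The same argument covers sparse and dense networks, and all regularizers at once, including data-dependent ones.

\subsection{Limitations and future works}
As in \citep{qing}, K-means is solved exactly. The number $\tau_n$ in Proposition \ref{counter} is not explicit, and we have not found the smallest regularizer for which \eqref{printed} holds in the range left out by Corollary \ref{cor:tau}. We make no claim about the degree-corrected extension, Theorem 2 of \citep{qing}.

\appendix
\section{Proofs}
A \emph{link} is a pair $(l,\{i,j\})$, where $i=j$ is allowed. Entries of $X$ on different links are independent. A \emph{wedge} is a two-step walk $i\to k\to j$ within one layer, with $j\ne i$. The two links of a wedge are always different.

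\begin{proof}[Proof of Lemma \ref{walks}]
Choose an even $q\in[3g,5g]$ and expand $\E\tr Q^q$ over closed walks made of $q$ wedges. A walk contributes zero if it uses some link exactly once. Any other walk has $r\le q$ distinct links and contributes at most $\rho^r$.

Label a step $\mathsf N$ if its link is used for the first time, and $\mathsf O$ otherwise. Fix one of the at most $4^q$ label sequences, with $r\le q$ letters $\mathsf N$. Let $x_t$ be the number of walks of $t$ wedges that follow its first $2t$ labels. Let $y_t$ count the same walks together with a \emph{mark}, that is, a link already used that contains the last node. So $x_0=n$, $y_0=0$, and $y_t\le qx_t$. Three observations bound the number of ways to add a wedge.
\begin{itemize}
\item In total, a first step $\mathsf N$ can be added in at most $nTx_t$ ways, and a first step $\mathsf O$ in at most $y_t$ ways.
\item The second step is then determined by its end node, so it has at most $n$ choices. Consider this step together with a mark. There are at most $2q$ choices in which the marked link was used before the step: choose the link and one of its ends. If the step is $\mathsf N$, there are at most $n$ more, in which its own link is marked.
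\item If the second step is $\mathsf O$, its link occurs in an earlier wedge. That link and its direction determine the whole new wedge, so $x_{t+1}\le2qx_t$.
\end{itemize}
With $z_t=\max\{x_t,\ ny_t/(n+2q)\}$, we obtain the following upper bounds.
\[
\begin{array}{c|cccc}
\text{new wedge}&\mathsf{NN}&\mathsf{ON}&\mathsf{NO}&\mathsf{OO}\\\hline
x_{t+1}&n^2Tx_t&ny_t&2qx_t&2qx_t\\
y_{t+1}&nT(n+2q)x_t&(n+2q)y_t&2q^2x_t&2qy_t\\
z_{t+1}&n^2Tz_t&(n+2q)z_t&2q^2z_t&2qz_t
\end{array}
\]
Since $q^2\lesssim\sqrt{n+T}\le n\sqrt T$, the first three types multiply $z_t$ by at most $Cn\sqrt T$ per letter $\mathsf N$. At most $q-r/2$ wedges have type $\mathsf{OO}$. Assumption \ref{A1} gives $\sqrt{2q}\lesssim d\sqrt T$, so
\[
\E\|Q\|^q\le\E\tr Q^q\le4^qn\max_{r\le q}\,(Cd\sqrt T)^r(2q)^{q-r/2}\le n\,(C'd\sqrt{Tq})^q.
\]
By Markov's inequality, $\|Q\|>eC'd\sqrt{Tq}$ has probability at most $ne^{-q}\le(n+T)^{-2}$.
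\end{proof}

We use Talagrand's inequality \citep[Theorem 4.1.1]{talagrand} in its usual form for convex sets. If $x$ has independent coordinates, each confined to an interval of length one, and $\mathcal K$ is closed and convex, then for the Euclidean distance and all $t>0$,
\begin{equation}\label{tal}
\mathbb P(x\in\mathcal K)\;\mathbb P(\mathrm{dist}(x,\mathcal K)\ge t)\le e^{-t^2/4}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{linear}]
Consider the convex function
\[
h(Y)=\frac n{K^2}\sum_iw_i(Y)^4+\|\diag\Lambda(Y)\|_F^2.
\]
We first show that $\E h(X)\lesssim\eta^2$. The last term has mean at most $4n^2T\rho^3\le4\eta^2$. For the others, note that a sum $\sum_ec_eX_e$ over links, with $|c_e|\le b$ and $\sum_ec_e^2\Omega_e\le v$, has fourth moment at most $3v^2+b^2v$.
\begin{itemize}
\item Each column of $V$ is a unit vector that is constant on every community of every layer. So each entry of $XV$ is such a sum with $b^2=1/m$ and $v=\rho$. Since $\rho mT\ge\sqrt s\ge1$,
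\[
\E\|(XV)(i,:)\|^4\le K^2(3\rho^2+\rho/m)\le4K^2\rho^2T\le4K^2\eta^2/n^2.
\]
\item In $\xi_i(X)=\sum_{l,j,k}\big(X_l(i,j)\Omega_l(j,k)+\Omega_l(i,j)X_l(j,k)\big)$, where $X_l=A_l-\Omega_l$, the coefficients satisfy $0\le c_e\le d+2\rho\le2d$ and $\sum_ec_e\Omega_e=2\delta_i$. So we may take $b=2d$ and $v=4d\delta_i$. Since $d\le\eta\le\delta_i$, we get $\E\xi_i(X)^4\le64\eta^2\delta_i^2$.
\end{itemize}
Hence $\E w_i(X)^4\lesssim K^2\eta^2/n^2$, as required.

Identify a matrix having $T$ symmetric blocks with its vector of link entries. By Markov's inequality, $X$ lies in the convex set $\{h\le2\E h(X)\}$ with probability at least $1/2$. Apply \eqref{tal} with $t^2=8g$. With probability at least $1-2(n+T)^{-2}$, some $Y$ has $h(Y)\lesssim\eta^2$ and $\|X-Y\|_F\le4\sqrt g$. The bounds on $w_i(Y)$ follow, the first by Cauchy--Schwarz. By \eqref{expand}, the remainder is
\[
R=Q-\diag\mathcal S-\diag\Lambda(Y)+\off\Lambda(X-Y).
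\]
Each term has norm $\lesssim\eta$. For $Q$ this is Lemma \ref{walks}. The other three norms are at most $\rho^2nT$, $\sqrt{h(Y)}$, and $2\|X-Y\|_F\|\Omega\|_F\le8d\sqrt{Tg}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kmeans}]
Put $\psi=\|\Psi\|_F$ and $\phi=\|\hat U\Gamma-U\|_F\le\psi+1/50$. Let $P$ be the orthogonal projection onto the column space of $\hat Z$, so that $\hat Z\hat G=P\hat U$. Comparison with the true partition gives
\[
\|(I-P)\hat U\|_F\le\|(I-UU')\hat U\|_F=\|(I-\hat U\hat U')U\|_F\le\phi,
\]
where the equality holds because both squares equal $K-\|U'\hat U\|_F^2$. Writing $U=\hat U\hat U'U+(I-\hat U\hat U')U$, we get $\|(I-P)U\|_F\le2\phi$. Therefore
\begin{equation}\label{centers}
\|\hat Z\hat G\Gamma-U\|_F=\|P(\hat U\Gamma-U)-(I-P)U\|_F\le3\phi.
\end{equation}
Let $\gamma_1,\dots,\gamma_K$ be the rows of $\hat G\Gamma$, and let $\mu_k$ be the common row of $U$ on $\mathcal C_k$. For $a\ne k$, we have $\|\mu_k-\mu_a\|^2=1/n_k+1/n_a$.

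Suppose first that $\psi>1/50$. Each $\gamma_a$ is at distance at least $(2n_{\max})^{-1/2}$ from all but at most one of the $\mu_k$. By \eqref{centers}, $|\mathcal E_a|\le(1+18\phi^2)n_{\max}$. So $\hat f\le(2+18\phi^2)n_{\max}/m\lesssim\psi^2n_{\max}/m$.

Now suppose that $\psi\le1/50$, so $\phi\le1/25$. By \eqref{centers}, for each $k$ some $\gamma_a$ lies within $3\phi/\sqrt{n_k}$ of $\mu_k$. These $K$ balls are disjoint, so we may relabel to put $\gamma_k$ in the $k$-th. Let $i\in\mathcal C_k\cap\mathcal E_a$ with $a\ne k$, and put $u=(\hat U\Gamma)(i,:)$ and $r=\|\mu_k-\mu_a\|\ge n^{-1/2}$. K-means assigns each row of $\hat U$ to a nearest center, and the singular values of $\Gamma$ lie in $[1-\phi,1+\phi]$. Hence $\|u-\gamma_a\|\le2\|u-\gamma_k\|$, and
\[
r\le6\phi r+\|\gamma_k-\gamma_a\|\le6\phi r+3\|u-\gamma_k\|\le15\phi r+3\|u-\mu_k\|\le0.66\,r+3\|\Psi(i,:)\|.
\]
Thus $1/n_k+1/n_a\le81\|\Psi(i,:)\|^2$. Summing over misclassified nodes gives $\hat f\le\sum_k|\mathcal C_k\triangle\mathcal E_k|/n_k\le81\psi^2$.
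\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
\omega=\tau+\delta_*,\qquad\lambda=\frac{s}{\tau+\delta_{\max}},\qquad\varepsilon=\frac{K\eta}{\omega\lambda}\ge\frac{K\eta}s.
\]
It suffices to prove $\hat f\lesssim(n_{\max}/m)\varepsilon^2$. Every partition satisfies
\begin{equation}\label{trivial}
\hat f\le n/m\le Kn_{\max}/m,
\end{equation}
so we may assume $s\ge\eta$. Take $Y$ and $R$ from Lemma \ref{linear}, whose event does not depend on $\tau$, and write $w_i=w_i(Y)$ and $\xi=\xi(Y)$.

\emph{Step 1: complete the square.} Let $F=\Omega V$ and $W=YV$. Since $\Omega=FV'$,
\[
S=(F+W)(F+W)'+R-WW'.
\]
The rows of $\mathcal D_\tau^{-1/2}F$ are constant on communities. So this matrix equals $UM$ for a $K\times K$ matrix $M$, and $\sigma_K(M)^2\ge\lambda$ by \eqref{signal}. Define
\[
H=D_\tau^{-1/2}(F+W)M^{-1}=D_\tau^{-1/2}\mathcal D_\tau^{1/2}U+D_\tau^{-1/2}WM^{-1},\qquad L^\circ=HMM'H'.
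\]
Then $L_\tau-L^\circ=D_\tau^{-1/2}(R-WW')D_\tau^{-1/2}$. As $\|W\|_F^2\le\sum_iw_i^2\lesssim K\eta$,
\begin{equation}\label{kyfan}
\|L_\tau-L^\circ\|_{(K)}\le\big(K\|R\|+\|W\|_F^2\big)/\omega\lesssim\lambda\varepsilon.
\end{equation}

\emph{Step 2: $H$ is close to $U$.} We have $D(i,i)-\delta_i=\xi_i+(R\one)_i$, and $|\sqrt{a/b}-1|\le|a-b|/\sqrt{ab}$ for $a,b>0$. By \eqref{signal}, $\lambda\le m/n_{\max}\le\min\{1,Km/n\}$. Hence
\[
\|(H-U)(i,:)\|\le\frac{|\xi_i|+|(R\one)_i|}{\sqrt{m\omega(\tau+\delta_i)}}+\frac{\|W(i,:)\|}{\sqrt{\omega\lambda}}
\le\frac{w_i}{\sqrt{\omega\lambda}}+\sqrt{\frac K{n\lambda}}\,\frac{|(R\one)_i|}{\omega}.
\]
Apply $x\le t+x^2/t$ with $x=w_i/\sqrt{\omega\lambda}$ and $t=1/(50\sqrt n)$. It follows that $H=U+\Phi+\Psi$, where the rows of $\Phi$ have length at most $t$ and
\[
\|\Psi\|_F\le\frac{50}{\omega\lambda}\Big(n\sum_iw_i^4\Big)^{1/2}+\sqrt{\frac K\lambda}\,\frac{\|R\|}{\omega}\lesssim\varepsilon.
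\]

\emph{Step 3: $H$ is close to the span of $\hat U$.} Let $\Pi=I-\hat U\hat U'$ and $J=\Pi H$. Since $L^\circ$ has rank at most $K$, Weyl's inequality gives $\sigma_j(\Pi L_\tau)=\sigma_{K+j}(L_\tau)\le\sigma_j(L_\tau-L^\circ)$. So $\|\Pi L^\circ\|_{(K)}\le2\|L_\tau-L^\circ\|_{(K)}\lesssim\lambda\varepsilon$ by \eqref{kyfan}. On matrices of rank at most $K$, this norm dominates both the Frobenius norm and the trace. Thus
\[
\lambda\,\sigma_K(H)\|J\|_F\le\|\Pi L^\circ\|_F\lesssim\lambda\varepsilon,\qquad
\lambda\|J\|_F^2\le\|JM\|_F^2=\tr(\Pi L^\circ)\lesssim\lambda\varepsilon.
\]
If $\|\Psi\|_F\le1/4$, then $\sigma_K(H)\ge1/2$, and the first bound gives $\|J\|_F\lesssim\varepsilon$. Otherwise $\varepsilon\gtrsim1$, and the second bound gives the same conclusion.

Finally, $\hat U(\hat U'H)=U+\Phi+(\Psi-J)$ with $\|\Psi-J\|_F\lesssim\varepsilon$. Lemma \ref{kmeans} completes the proof.
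\end{proof}

\section{The role of the regularizer}
We need Janson's inequality \citep[Theorem 2.14]{jlr}. Let $\alpha$ range over a finite family of sets of independent Bernoulli variables, and let $I_\alpha$ be the product of the variables in $\alpha$. Put $\mu=\sum_\alpha\E I_\alpha$ and $\Delta=\sum_{\alpha\cap\alpha'\ne\emptyset}\E I_\alpha I_{\alpha'}$, where the second sum is over ordered pairs and includes $\alpha=\alpha'$. Then $\mathbb P(\sum_\alpha I_\alpha\le\mu/2)\le\exp(-\mu^2/(8\Delta))$.

\begin{proof}[Proof of Corollary \ref{cor:tau}]
Let $C_0$ be a large constant depending on $c$. If $s<C_0\eta$, the claim follows from \eqref{trivial}. So assume $\delta_{\min}\ge s\ge C_0\eta$. By Theorem \ref{main}, it is enough to bound $\tau$ or $\delta_*$ below by a constant multiple of $\delta_{\min}$.

(a) Only the default $\tau$ needs an argument. Let $\bar\delta$ be the mean of the $\delta_i$. On the event of Lemma \ref{linear}, Cauchy--Schwarz gives
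\[
|10\tau-\bar\delta|\le\frac1n\sum_i\sqrt{n\delta_i/K}\;w_i+\|R\|\lesssim\sqrt{\bar\delta\eta}+\eta.
\]
Hence $\tau\ge\bar\delta/20\ge\delta_{\min}/20$.

(b) The degree $D(i,i)$ counts the wedges starting at $i$ whose two links are both present. Since $s\ge\eta$ forces $m^2\ge n$ and so $m\ge2$, its mean satisfies $\mu=\delta_i-\mathcal S(i,i)\ge\delta_i/2$ by \eqref{signal}. A given link is the first link of at most $n-1$ wedges from $i$ and the second link of at most two. So each of these wedges meets at most $2n$ others, each of which has one further link. Therefore
\begin{equation}\label{variance}
\mathrm{Var}\,D(i,i)\le\Delta\le(1+2d)\mu.
\end{equation}
Janson's inequality gives $\mathbb P(D(i,i)\le\delta_i/4)\le\exp\big(-\frac{\delta_{\min}}{16(1+2d)}\big)\le e^{-3g}$. By a union bound, $\delta_*\ge\delta_{\min}/4$ with probability at least $1-(n+T)^{-2}$.

(c) Since $\eta\ge d\sqrt{Tg}\ge g$, either condition gives $(1+2d)g=O(\eta)$. So (b) applies when $C_0$ is large.

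For the last assertion, use $s\le\delta_{\min}\le\delta_{\max}\le d^2T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Here $c_1=0.01$, and every $\delta_i$ equals $\delta=(0.95d)^2$. The first assertion follows by substitution.

Fix three nodes $i,j,k$. The probability that $ik$ and $kj$ are the only edges or loops meeting them is at least $(0.9\rho)^2(1-\rho)^{3n}\gtrsim n^{-3.8}\log^2n$. Independently, the graph on the other $N=n-3$ nodes has the following three properties with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] No component has between $2$ and $N/2$ nodes. By the usual count of spanning trees, the expected number with $r$ nodes is at most $\rho^{-1}(ed\,e^{-0.9\rho(N-r)})^r$. This is $n^{1-0.54r+o(1)}$ for $r=2,3$, and at most $n(n^{-0.27+o(1)})^r$ for $4\le r\le N/2$. The sum tends to zero.
\item[(ii)] There is an odd cycle. Otherwise some set of at least $N/2$ nodes spans no edge, which has probability at most $2^Ne^{-\rho N^2/10}=o(1)$.
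\item[(iii)] $\sum_v|D(v,v)-\delta|=o(n\delta)$. Each $D(v,v)$ has mean $(1+o(1))\delta$ and, by \eqref{variance}, variance $o(\delta^2)$. So Markov's inequality applies.
\end{enumerate}
By (i), the resulting events are disjoint for different sets $\{i,j,k\}$. Their union therefore has probability at least $n^{-0.8}$ for large $n$. We work on one of them.

The matrix $L_\tau$ has just two nonzero diagonal blocks. One lies on $\{i,j\}$. It has eigenvalues $\pm1/(1+\tau)$ and eigenvectors $(e_i\pm e_j)/\sqrt2$, where $e_i,e_j$ are coordinate vectors. The other lies on the unique large component. Its support graph is connected, because by (ii) any two nodes of that component are joined by a walk of even length. The support graph also contains a triangle, because by (iii) some node has three other nodes as neighbors.

By the Perron--Frobenius theorem, at $\tau=0$ the large block has the simple eigenvalue $1$, and all its other eigenvalues lie in $(-1,1)$. The leading unit eigenvector is proportional to $(\sqrt{D(v,v)})_v$ on that component. By (iii), it is within $o(1)$ of $\one/\sqrt n$. For $\tau>0$, a Rayleigh quotient shows that the top eigenvalue of the block is at least $\bar D/(\bar D+\tau)>1/(1+\tau)$, where $\bar D>1$ is the mean of $D(v,v)$ on the component.

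There are finitely many graphs on $n$ nodes. By continuity, there is thus $\tau_n>0$ such that for all $\tau\in(0,\tau_n]$, up to signs,
\[
\hat U=\big[\,u,\ (e_i\pm e_j)/\sqrt2\,\big],\qquad\|u-\one/\sqrt n\|=o(1).
\]
Separating $i$ from all other nodes has squared K-means cost at most $1/2+o(1)$. Any partition whose two parts both have at least $n/4$ nodes costs at least $1-8/n$ in the second column alone. So one estimated community has fewer than $n/4$ nodes, and $\hat f\ge1/2$.
\end{proof}

\end{document}
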